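\documentclass[a4paper,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}

\begin{frontmatter}
\title{Variable Aggregation and Perspective Reformulation without Total Unimodularity or Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu, Li, Lu, Deng and Fang recently showed that $r$ identical mixed-binary convex sets can be aggregated into an exact formulation whose size does not depend on $r$ and whose continuous relaxation is the convex hull. They assume that the $k$ binary variables satisfy a totally unimodular system and that the $d$ continuous variables separate into blocks, each controlled by one binary variable. We remove the first assumption with no loss of exactness, and the second with an arbitrarily small absolute error $\eps$ that is independent of $r$. With $D=d+k+1$, our formulation uses $(1+o(1))(\frac D2\log_2D+d\log_2\frac1\eps)$ perspective copies of a single unit, and this number is asymptotically sharp. The formulation is ideal whenever the unit is described by its convex hull. We also prove that exact aggregation of separable sets takes $\Theta(k\log\min\{r,k\})$ integer variables in the worst case, whereas without separability it can take $\Omega(2^k/k)$, even for a linear system of size $O(k)$.
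\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Many mixed-integer models contain a large number of identical components, such as generators or machines. Permuting these components turns one solution into many equivalent ones, which slows down branch-and-bound. Variable aggregation avoids this by keeping only the sums of corresponding variables. The difficulty is to describe which sums can be split back into feasible decisions of the individual components.

Simply adding up the constraints gives a relaxation, known as orbital shrinking \citep{FL}. It is exact for totally unimodular systems by the decomposition theorem of \citet{BT}. Integer decomposition underlies the aggregation of identical generators by \citet{KOW}, and total unimodularity underlies the exact folding of mixed-integer linear programs by \citet{Hulst}. Outside such structures exactness is delicate. For instance, \citet{DL} showed that two published aggregated models of slow-ramping generators admit schedules that cannot be disaggregated.

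A good formulation should also have a strong continuous relaxation. For convex constraints switched by binary variables, the standard tool is the perspective reformulation \citep{GL,Bacci}. \citet{Wu} combined it with aggregation. They obtained an exact formulation of the sum of $r$ identical mixed-binary convex sets, and their main theorem states that its relaxation is the convex hull. The theorem has two structural hypotheses: the binary variables obey a totally unimodular system, and the continuous variables form independent blocks, each governed by one binary variable. We determine what survives when these hypotheses are dropped.

Our approach is to show that only a few distinct decisions are ever needed among the $r$ components. For integer vectors in dimension $D$ with entries bounded by $\Delta$, \citet{ES} proved that $O(D\log(D\Delta))$ distinct vectors suffice. Sharper upper bounds are due to \citet{Aliev}, and \citet{BJK} gave a lower bound of $D\log\Delta+D$ on the support of integer optimal solutions. These results do not cover continuous variables, and rounding such variables to a grid brings back a dependence on $r$. Closest to what we need is the work of \citet{KOWe}, who obtained sparse approximations with exponentially small error by repeated pigeonhole arguments. For pointed cones they assume that the cone is simplicial, and they note that it is unclear how to remove this assumption. Our Theorem~\ref{thm1} applies to arbitrary real generators in the unit cube.

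Write $d$ and $k$ for the numbers of continuous and binary variables of one component, and put $D=d+k+1$. We prove the following.
\begin{itemize}
\item[$\bullet$] For every compact mixed-binary convex set there is an aggregated formulation with $(1+o(1))(\frac D2\log D+d\log\frac1\eps)$ perspective copies. All of its solutions can be disaggregated, and it reproduces every feasible sum up to an absolute error $\eps$ in the continuous variables. It is ideal if one component is described by its convex hull (Theorem~\ref{thm2}). The number of copies is asymptotically sharp, including the constants (Theorem~\ref{thm3}).
\item[$\bullet$] In the setting of \citet{Wu}, exact aggregation of polynomial size is possible for arbitrary constraints on the binary variables, and the relaxation is the convex hull whenever these constraints define an integral polytope (Theorem~\ref{thm2}). If size is unrestricted, the worst-case number of integer variables lies between $(\frac12-o(1))k\log\min\{r,k\}$ and $(1+o(1))k\log\min\{r,k\}$ (Theorem~\ref{thm4}).
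\item[$\bullet$] Without separability the error $\eps$ cannot be avoided. For an explicit linear system of size $O(k)$ and all $r=2^{o(k)}$, every exact formulation needs $(1-o(1))rk$ integer variables, essentially as many as the model without aggregation (Theorem~\ref{thm5}).
\end{itemize}

Section~\ref{sec2} fixes the setting and Section~\ref{sec3} constructs the formulation. Section~\ref{sec4} contains the main theorem and the lower bounds. Sections~\ref{sec5} and~\ref{sec6} give two applications, and Section~\ref{sec7} concludes. The proofs of the lemmas and theorems are in the appendices.

Vectors are bold, superscripts index their entries, and subscripts index families of vectors. We write $[n]=\{1,\ldots,n\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for a unit vector. The floor of a vector is taken entrywise. All logarithms are to base $2$, and all implied constants are absolute.

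\section{Problem formulation}\label{sec2}

We use the operations $\otimes$ and $\odot$ of \citet{Wu}, together with a sparse version of the former.

\begin{definition}
Let $\mathcal F\subseteq\R^n$ be nonempty, let $r$ be a positive integer and let $\lambda\ge0$. Then $r\otimes\mathcal F$ is the set of sums of $r$ points of $\mathcal F$, and $r\otimes_t\mathcal F$ is the set of such sums with at most $t$ distinct summands. Further, $\lambda\odot\mathcal F=\{\lambda\x\mid\x\in\mathcal F\}$.
\end{definition}

\begin{definition}
A formulation of $\mathcal F$ is a closed convex set $\mathcal R$, possibly with auxiliary variables, in which some variables are declared integer, such that the mixed-integer points of $\mathcal R$ project onto $\mathcal F$. We call $\mathcal R$ the continuous relaxation. The formulation is ideal if $\mathcal R$ is the convex hull of its mixed-integer points. The rank of $\mathcal F$ is the least number of integer variables in a formulation of $\mathcal F$.
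\end{definition}

This is the MICP rank of \citet{LVZ}. The relaxation of an ideal formulation of $\mathcal F$ projects onto $\conv(\mathcal F)$.

A single component, or \emph{unit}, has the nonempty feasible set
\begin{equation}\label{eq:omega}
\Omega=\{(\x,\y)\in K\mid\y\in\{0,1\}^k\},
\end{equation}
where $K\subseteq[0,1]^d\times[0,1]^k$ is compact and convex. Any bounded continuous variable can be rescaled to $[0,1]$, so errors are measured relative to the range of one unit. If class $i\in\mathcal T$ consists of $N_i$ identical units with feasible set $\Omega_i$, and the objective and the $m$ coupling constraints are linear, then the problem to be solved is
\begin{equation*}
\textrm{(P)}~\left\{
\begin{aligned}
\min~&\sum_{i\in\mathcal T}\mathbf a_{i0}^\top\mathbf w_i\\
\textrm{s.t.}~&\sum_{i\in\mathcal T}\mathbf a_{il}^\top\mathbf w_i\le b^l,~l\in[m],\\
&\mathbf w_i\in N_i\otimes\Omega_i,~i\in\mathcal T.
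\end{aligned}\right.
\end{equation*}
Convex costs and constraints that are additive over the units are handled by bounded epigraph variables. Our task is therefore to formulate $r\otimes\Omega$.

We call $\Omega$ \emph{separable} if $\x$ splits into blocks $\x_1,\ldots,\x_k$ and
\begin{equation}\label{eq:sep}
\Omega=\{(\x,\y)\mid\y\in S,~\x_s\in y^s\odot\Lambda_s+(1-y^s)\odot\Gamma_s,~s\in[k]\},
\end{equation}
where $S\subseteq\{0,1\}^k$ and the sets $\Lambda_s,\Gamma_s$ are nonempty, compact and convex. The sets of \citet{Wu} are separable, with $S=P\cap\{0,1\}^k$ for a polytope $P=\{\y\mid\mathbf A\y\le\mathbf b\}\subseteq[0,1]^k$, where $\mathbf A$ is totally unimodular and $\mathbf b$ is integral. They show that $r\otimes\Omega$ is described by $\mathbf A\Y\le r\mathbf b$, $\Y\in\Z^k$ and
\begin{equation}\label{eq:blocks}
\X_s\in Y^s\odot\Lambda_s+(r-Y^s)\odot\Gamma_s,\quad0\le Y^s\le r,\quad s\in[k].
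\end{equation}
Their Theorem~3 states that, under an interior-point assumption, the relaxation of this system is $\conv(r\otimes\Omega)$.

\section{Aggregation with a bounded number of perspective copies}\label{sec3}

We divide the $r$ units into $t$ groups of variable size and let all units of a group take the same decision. Variable patterns with variable multiplicities are familiar from trim-loss models \citep{Harj}. In perspective form, this gives
\begin{equation*}
\mathrm F_t(K)~\left\{
\begin{aligned}
&(\X,\Y)=\sum_{j=1}^t(\X_j,\Y_j),\quad\sum_{j=1}^t\lambda_j=r,\\
&(\X_j,\Y_j)\in\lambda_j\odot K,\quad\lambda_j\ge0,&&j\in[t],\\
&\Y_j\le r\y_j\le\Y_j+(r-\lambda_j)\mathbf 1,&&j\in[t],\\
&\lambda_j\in\Z,\quad\y_j\in\Z^k,&&j\in[t].
\end{aligned}\right.
\end{equation*}
The second line defines a closed convex cone, which we call a \emph{perspective copy} of $K$. It is written out by replacing each constraint of $K$ with its perspective. Auxiliary continuous variables in the description of $K$ are allowed and do not count towards $d$. Besides the $t$ copies, the formulation has $t(k+1)$ integer variables and $O(D+tk)$ linear constraints. The number $r$ appears only as a coefficient.

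\begin{lemma}\label{lem1}
$\mathrm F_t(K)$ is a formulation of $r\otimes_t\Omega$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

It remains to choose $t$. For $0<\eps\le1$ and $D=d+k+1$, put
\begin{equation}\label{eq:tau}
\Phi=\frac D2\log D+d\log\frac1\eps,\qquad
\tau(d,k,\eps)=\Phi+3D\log\Bigl(1+\frac\Phi D\Bigr)+27D.
\end{equation}
Since $\Phi/D\ge\frac12\log D$, we have $\tau=(1+o(1))\Phi$ as $D\to\infty$, uniformly in $\eps$. The key step is the following mixed-integer theorem of Carath\'eodory type.

\begin{theorem}\label{thm1}
Let $d,k\ge0$, let $\Omega\subseteq[0,1]^d\times\{0,1\}^k$ be any nonempty set, and let $t\ge\tau(d,k,\eps)$. For every $r$ and every $(\X,\Y)\in r\otimes\Omega$, there is a point $(\X',\Y)\in r\otimes_t\Omega$ with $\|\X-\X'\|_\infty<\eps$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The error bound applies to the sum $\X$ itself, whose entries may be as large as $r$. For $d=0$ there is no error. In that case the leading term $\frac12k\log k$ already follows from the determinant bound of \citet{Aliev}.

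For separable sets, only the binary variables have to be copied. The next lemma isolates the part of the construction of \citet{Wu} that does not need total unimodularity.

\begin{lemma}\label{lem2}
Let $\Omega$ be separable. Adding \eqref{eq:blocks} to any formulation of $r\otimes S$ gives a formulation of $r\otimes\Omega$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Tightness of the reformulation}\label{sec4}

We first identify the continuous relaxation and state the main theorem. We then determine how many copies and how many integer variables are needed.

\subsection{Convex hull of the aggregated set}

\begin{lemma}\label{lem3}
\textup{(a)} For every $t\ge1$, the relaxation of $\mathrm F_t(K)$ projects onto $r\odot K$. If $K=\conv(\Omega)$, then $\mathrm F_t(K)$ is ideal and $r\odot K=\conv(r\otimes\Omega)$.

\textup{(b)} In Lemma~\ref{lem2}, an ideal formulation of $r\otimes S$ yields an ideal formulation of $r\otimes\Omega$.
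\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm2}
The following statements hold for every positive integer $r$.
\begin{enumerate}
\item[\textup{(i)}] Let $\Omega$ be any set of the form \eqref{eq:omega}, and let $t\ge\tau(d,k,\eps)$. Every solution of $\mathrm F_t(K)$ has $(\X,\Y)\in r\otimes\Omega$. Conversely, for every $(\X,\Y)\in r\otimes\Omega$ there is a solution with aggregated values $(\X',\Y)$ and $\|\X-\X'\|_\infty<\eps$.
\item[\textup{(ii)}] Suppose in addition that, for some positive integer $\Delta$, every nonempty fiber $\{\x\mid(\x,\y)\in\Omega\}$ is a polytope with vertices in $\Delta^{-1}\Z^d$. Then $\mathrm F_t(K)$ is an exact formulation of $r\otimes\Omega$ for $t\ge\tau(d,k,1/\Delta)+d$.
\item[\textup{(iii)}] Let $\Omega$ be separable, with $S=P\cap\{0,1\}^k$ for an arbitrary polytope $P\subseteq[0,1]^k$. Then $\mathrm F_t(P)$ together with \eqref{eq:blocks} is an exact formulation of $r\otimes\Omega$ for $t\ge\tau(0,k,1)=(\frac12+o(1))k\log k$.
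\end{enumerate}
If $K=\conv(\Omega)$ in \textup{(i)} and \textup{(ii)}, or $P$ is integral in \textup{(iii)}, then the formulation is ideal and its continuous relaxation projects exactly onto $\conv(r\otimes\Omega)$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

A description of $\conv(\Omega)$ is an unavoidable input for the last assertion, because $\conv(r\otimes\Omega)$ is a dilate of it. No interior-point assumption is used. In the totally unimodular case, $\mathbf A\Y\le r\mathbf b$ with $\Y\in\Z^k$ is an ideal formulation of $r\otimes S$ \citep{BT}, so Lemmas~\ref{lem2} and~\ref{lem3} also recover the theorem of \citet{Wu} without that assumption.

One may always replace $t$ by $\min\{r,t\}$. The remaining symmetry among the copies can be reduced by imposing $\lambda_1\ge\cdots\ge\lambda_t$. This changes neither the represented set nor the projection of the relaxation, although idealness may be lost.

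\subsection{Number of perspective copies}

Both terms of $\Phi$ are necessary. Some lower bound on $k$ must be assumed here, since the fibers are convex and $2^k$ copies always suffice.

\begin{theorem}\label{thm3}
Let $h=\lceil\log(\Phi+D)\rceil$ and suppose that $k\ge2h+3$. There is a finite set $\Omega$ of the form \eqref{eq:omega}, with $K=\conv(\Omega)$, such that for every $r\ge\Phi+D$ the conclusion of Theorem~\ref{thm2}\textup{(i)} fails unless
\[
t\ge\Phi-2D-(h+2)^2.
\]
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

This bound is $(1-o(1))\Phi$ as $D\to\infty$. The set in the proof lies on the grid of mesh $2^{-\lfloor\log(1/\eps)\rfloor}$, so part (ii) of Theorem~\ref{thm2} is also asymptotically sharp when $\Delta$ is a power of two. The case $d=0$ shows the same for part (iii). The construction for $d=0$ also gives non-redundant integer cone generators in $\{0,1\}^k$, in the sense of \citet{MPK}, of size $(\frac12-o(1))k\log k$.

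\subsection{Number of integer variables}

The next two results concern all mixed-integer convex formulations, whatever their size. Under total unimodularity, $k$ integer variables suffice. Without it, a logarithmic factor is necessary and sufficient.

\begin{theorem}\label{thm4}
Let $\kappa(k,r)$ be the largest rank of $r\otimes\Omega$ over all separable sets $\Omega$ with $k$ binary variables, and suppose that $\bar r=\min\{r,k\}\ge16$. Then
\[
\frac k2\log\bar r-O(k\log\log\bar r)\le\kappa(k,r)\le k\log\bar r+O\bigl(k\sqrt{\log\bar r}\bigr).
\]
The upper bound is achieved by ideal formulations.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

The formulation behind the upper bound can have exponential size. The polynomial-size formulation of Theorem~\ref{thm2}(iii) uses $O(k^2\log k)$ integer variables.

Separability plays a different role. For $k\ge2$, let $K$ be the polytope in the variables $\x=(x^0,\ldots,x^k)$ and $\y$ defined by
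\begin{equation}\label{eq:hard}
\begin{gathered}
0\le x^s\le y^s,\quad0\le x^0-x^s\le1-y^s,\quad s\in[k],\\
2^kx^0+\sum_{s=1}^k2^{s-1}x^s=1.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm5}
Let $\Omega$ be given by \eqref{eq:omega} and \eqref{eq:hard}, and let $N=\Theta(2^k/k)$ be the number of primes between $2^k$ and $2^{k+1}$. The rank of $r\otimes\Omega$ is at least
\[
\log\sum_{i=0}^{\min\{r,N\}}\binom Ni.
\]
In particular, it is at least $(1-o(1))rk$ for $r=2^{o(k)}$, and at least $N$ for $r\ge N$.
\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

Thus no formulation whose size is polynomial in that of a unit and independent of $r$ can achieve $\eps=0$ in Theorem~\ref{thm2}(i).

\section{Application to unit commitment with ramping}\label{sec5}

The 3-bin model of a generator over $n$ periods has $n$ output variables, $3n$ binary variables for status, start-up and shut-down, and $O(n)$ constraints. Ramping limits link consecutive outputs, so the model is not separable. For this reason \citet{Wu} aggregate the dynamic programming formulation of \citet{Bacci} instead, which has $O(n^3)$ variables.

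Theorem~\ref{thm2} applies to the 3-bin model directly. Suppose that the output limits, the ramping, start-up and shut-down limits, and the initial output are integers, and let $\Delta$ be the capacity. Once the binary variables are fixed, the outputs are subject only to integer bounds on $x^j$ and on $x^j-x^{j-1}$. Such a system of difference constraints defines an integral polytope. After dividing the outputs by $\Delta$, we are in case (ii) with $d=n$ and $k=3n$.

\begin{corollary}
The sums of the feasible schedules of any number of identical ramp-constrained generators have an exact mixed-integer linear formulation made of $O(n\log(2n\Delta))$ perspective copies of the 3-bin model. It has $O(n^2\log(2n\Delta))$ variables and constraints.
\end{corollary}

By Lemma~\ref{lem3}, its relaxation is as strong as the 3-bin model. Copying a convex hull description of one generator instead gives the convex hull. The number of copies is unchanged under further restrictions on the binary variables, such as limits on the number of starts or operating hours. Convex production costs and fuel budgets are covered by Theorem~\ref{thm2}(i).

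\section{Application to problems with few coupling constraints}\label{sec6}

In (P), only the objective and the $m$ coupling constraints have to be preserved. For $l=0,\ldots,m$, let $\delta_i^l$ be the difference between the maximum and the minimum of $\mathbf a_{il}^\top\mathbf w$ on $\Omega_i$. Put $\delta^l=\sum_i\delta_i^l$ and $\boldsymbol\delta=(\delta^1,\ldots,\delta^m)$. These quantities do not depend on the multiplicities $N_i$. Let $\OPT(\mathbf b)$ be the optimal value of (P), and let $\OPT_t(\mathbf b)$ be the optimal value when each class is modeled by $\mathrm F_t$.

Map $\Omega_i$ into $[0,1]^{m+1}$ by shifting and rescaling the $m+1$ linear functions, sending a constant function to zero. Apply Theorem~\ref{thm1} with $k=0$ to the image, and choose one preimage for each distinct summand. Together with Lemma~\ref{lem1}, this proves the following.

\begin{corollary}
If $t\ge\tau(m+1,0,\eps)$, then
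\[
\OPT(\mathbf b+\eps\boldsymbol\delta)\le\OPT_t(\mathbf b+\eps\boldsymbol\delta)\le\OPT(\mathbf b)+\eps\delta^0.
\]
\end{corollary}

Here the number of copies depends neither on the number of units nor on their dimension.

\section{Conclusion}\label{sec7}

Aggregated formulations with a convex hull relaxation and size independent of the number of units do not require total unimodularity. They do not require separability either, provided that an arbitrarily small absolute error is accepted, and in general this error is unavoidable. The number of perspective copies is determined asymptotically.

These results are structural, and we report no computations. The formulation is smaller than the original model only when $r$ exceeds the number of copies. Two questions remain open: the correct constant between $\frac12$ and $1$ in Theorem~\ref{thm4}, and whether $O(k\log k)$ integer variables can be combined with polynomial size.

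\section*{Appendix A. Proofs of Lemmas \ref{lem1} and \ref{lem2}}

\begin{proof}[Proof of Lemma~\ref{lem1}]
In any solution of $\mathrm F_t(K)$ we have $\mathbf 0\le\Y_j\le\lambda_j\mathbf 1$. The third line then gives $\mathbf 0\le\y_j\le\mathbf 1$, so $\y_j$ is binary. If $y_j^s=0$, that line forces $Y_j^s=0$. If $y_j^s=1$, it forces $Y_j^s=\lambda_j$. Hence $\Y_j=\lambda_j\y_j$. So $(\X_j,\Y_j)/\lambda_j\in\Omega$ when $\lambda_j>0$, while $(\X_j,\Y_j)=\mathbf 0$ when $\lambda_j=0$. Therefore $(\X,\Y)\in r\otimes_t\Omega$.

Conversely, a point of $r\otimes_t\Omega$ equals $\sum_{j=1}^t\lambda_j(\x_j,\y_j)$, with $(\x_j,\y_j)\in\Omega$ and nonnegative integers $\lambda_j$ of sum $r$. Setting $(\X_j,\Y_j)=\lambda_j(\x_j,\y_j)$ gives a solution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
Fix $\y_1,\ldots,\y_r\in S$ with sum $\Y$. The blocks of all units can then be chosen independently. The possible values of $\X_s$ are the sums of $Y^s$ points of $\Lambda_s$ and $r-Y^s$ points of $\Gamma_s$. By convexity, these sums form the set in \eqref{eq:blocks}, which depends only on $\Y$. Finally, \eqref{eq:blocks} defines a compact convex set, because $\Lambda_s$ and $\Gamma_s$ are compact and convex.
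\end{proof}

\section*{Appendix B. Proof of Theorem \ref{thm1}}

The exchange argument of \citet{ES} finds two sets of generators with equal sums and trades one for the other until a multiplicity vanishes. If the sums are only approximately equal, the error grows with the multiplicities. We therefore exchange entire multiplicities in one step and absorb the difference in a basis of maximum volume.

\begin{lemma}\label{lem4}
Let $\mathbf a_1,\ldots,\mathbf a_n\in[0,1]^d\times\{0,1\}^k\times\{1\}$, and let $\lambda_1,\ldots,\lambda_n$ and $q$ be positive integers. Suppose that $n\ge2D$ and
\begin{equation}\label{eq:step}
n\ge\frac D2\log D+d\log q+D\Bigl(9+3\log\frac nD\Bigr).
\end{equation}
Then there are nonnegative integers $\lambda_1',\ldots,\lambda_n'$, at least $D$ of them zero, such that the first $d$ entries of $\sum_i(\lambda_i'-\lambda_i)\mathbf a_i$ have absolute value less than $1/q$ and the other entries vanish.
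\end{lemma}

\begin{proof}
Put $\alpha=n/D$ and $\mathbf u_i=\lambda_i\mathbf a_i$. We use the estimate $\sum_{i\le p}\binom ni\le(\mathrm en/p)^p$ for $1\le p\le n$.

\emph{Step 1: locating the subset sums.} Let $\rho\le D$ be the dimension of the span of the $\mathbf u_i$. Choose $B\subseteq[n]$ with $|B|=\rho$ so that the parallelepiped spanned by $\{\mathbf u_b\}_{b\in B}$ has maximum $\rho$-dimensional volume. Let $\mathbf v_i\in\R^B$ be the coordinate vector of $\mathbf u_i$ in this basis. By maximality, any $\rho$ of the $\mathbf v_i$ have determinant at most $1$ in absolute value.

For $J\subseteq[n]\setminus B$, put $\boldsymbol\theta_J=\sum_{i\in J}\mathbf v_i$. The unit cube $\lfloor\boldsymbol\theta_J\rfloor+[0,1]^B$ lies in the zonotope
\[
[-1,1]^B+\sum_{i\notin B}[\mathbf 0,\mathbf v_i].
\]
The volume of a zonotope in $\R^\rho$ is the sum of the absolute determinants of all $\rho$-element subsets of its generators \citep{Shephard}. Here the generators are $2\mathbf v_b$ for $b\in B$ and $\mathbf v_i$ for $i\notin B$. Hence $\lfloor\boldsymbol\theta_J\rfloor$ takes at most $2^\rho\binom n\rho\le(2\mathrm e\alpha)^D$ values.

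\emph{Step 2: rounding.} For each $J$ and each $b\in B$, round $\lambda_b\theta_J^b$ up or down to an integer $z_J^b$, and put
\[
\boldsymbol\eta_J=\sum_{i\in J}\lambda_i\mathbf a_i-\sum_{b\in B}z_J^b\mathbf a_b=\sum_{b\in B}(\lambda_b\theta_J^b-z_J^b)\mathbf a_b.
\]
Under independent unbiased rounding, the expectation of $\|\boldsymbol\eta_J\|_2^2$ is at most $\frac14\sum_b\|\mathbf a_b\|_2^2\le D^2/4$. Fix a rounding with $\|\boldsymbol\eta_J\|_2\le D/2$. Since $\lambda_b$ is an integer,
\begin{equation}\label{eq:range}
\lambda_b\lfloor\theta_J^b\rfloor\le z_J^b\le\lambda_b\lfloor\theta_J^b\rfloor+\lambda_b.
\end{equation}
The integer vector $\lfloor\boldsymbol\eta_J\rfloor$ has $\ell_1$-norm at most $L=\lfloor D^{3/2}/2+D\rfloor$. The number of its possible values is therefore at most
\[
2^D\binom{L+D}D\le\bigl(\mathrm e(\sqrt D+4)\bigr)^D\le(5\mathrm e\sqrt D)^D.
\]

\emph{Step 3: the exchange.} Define the type of $J$ to consist of $\lfloor\boldsymbol\theta_J\rfloor$, $\lfloor\boldsymbol\eta_J\rfloor$ and the integers $\lfloor q\eta_J^i\rfloor$ for $i\in[d]$. There are at most $T=(2\mathrm e\alpha)^D(5\mathrm e\sqrt D)^Dq^d$ types. At most $V=(\mathrm e\alpha/2)^{2D}$ sets differ from a given set in fewer than $2D$ elements. By \eqref{eq:step} and $5\mathrm e^4<2^9$,
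\[
2^DTV=(5\mathrm e^4\alpha^3)^DD^{D/2}q^d<2^n.
\]
As there are at least $2^{n-D}$ sets $J$, some type contains more than $V$ of them. It thus contains two sets $J,J'$ that differ in at least $2D$ elements. We may assume that $|J\setminus J'|\ge D$. Define
\[
\lambda_i'=\begin{cases}
0,&i\in J\setminus J',\\
2\lambda_i,&i\in J'\setminus J,\\
\lambda_i+z_J^i-z_{J'}^i,&i\in B,\\
\lambda_i,&\textrm{otherwise}.
\end{cases}
\]
These integers are nonnegative by \eqref{eq:range}, and $\sum_i(\lambda_i'-\lambda_i)\mathbf a_i=\boldsymbol\eta_{J'}-\boldsymbol\eta_J$. Since the types agree, the first $d$ entries of this vector have absolute value less than $1/q$. The last $k+1$ entries of $\boldsymbol\eta_J$ and $\boldsymbol\eta_{J'}$ are integers with equal floors, so they coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Write $\tau=\tau(d,k,\eps)$, $\phi=\Phi/D$ and $g(n)=n-D(9+3\log(n/D))$. Since $\tau/D\le27(1+\phi)$ and $3\log27<15$, we have $g(\tau)\ge\Phi+3D$. Also $g'(n)\ge\frac12$ for $n\ge9D$. Hence
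\[
g(n)\ge\Phi+3D+\frac{n-\tau}2\qquad\textrm{for }n\ge\tau.
\]

Write $(\X,\Y,r)=\sum_{i=1}^n\lambda_i\mathbf a_i$ with distinct $\mathbf a_i\in\Omega\times\{1\}$ and positive integers $\lambda_i$. If $n>\tau$, put $q=\lceil4\eps^{-1}2^{(n-\tau)/(2D)}\rceil$. Then
\[
d\log q\le d\log\frac1\eps+3D+\frac{n-\tau}2,
\]
so \eqref{eq:step} holds. Lemma~\ref{lem4} removes at least $D$ summands, preserves $\Y$ and $r$, and changes each entry of $\X$ by less than $\frac\eps42^{-(n-\tau)/(2D)}$.

Repeat until at most $\tau$ summands remain. The values of $n$ at which steps are taken all exceed $\tau$ and differ by at least $D$. The total change in each entry of $\X$ is therefore at most $\frac\eps4\sum_{j\ge0}2^{-j/2}<\eps$.
\end{proof}

\section*{Appendix C. Proof of Lemma \ref{lem3}}

(a) By convexity, $\sum_j\lambda_j\odot K\subseteq r\odot K$. Conversely, any $(\X,\Y)\in r\odot K$ is obtained with $\lambda_1=r$, $(\X_1,\Y_1)=(\X,\Y)$, $\y_1=\Y/r$ and all other auxiliary variables zero.

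Now let $K=\conv(\Omega)$. The inclusions $r\odot\Omega\subseteq r\otimes\Omega\subseteq r\odot K$ give $\conv(r\otimes\Omega)=r\odot K$. To prove idealness, take a point of the relaxation and write
\[
(\X_j,\Y_j)=\lambda_j\mathbf p_j,\qquad r\y_j-\Y_j=(r-\lambda_j)\mathbf q_j,
\]
with $\mathbf p_j\in K$ and $\mathbf q_j\in[0,1]^k$. We construct a finitely supported random solution whose mean is this point.

Choose $I\in[t]$ with $\Pr(I=j)=\lambda_j/r$. Given $I$, draw $(\boldsymbol\xi,\boldsymbol\zeta)\in\Omega$ with mean $\mathbf p_I$, and for $j\ne I$ draw $\boldsymbol\zeta_j\in\{0,1\}^k$ with mean $\mathbf q_j$. Give the variables $(\X_j,\Y_j,\lambda_j,\y_j)$ the value $(r\boldsymbol\xi,r\boldsymbol\zeta,r,\boldsymbol\zeta)$ if $j=I$, and $(\mathbf 0,\mathbf 0,0,\boldsymbol\zeta_j)$ otherwise. This defines a mixed-integer solution of $\mathrm F_t(K)$. In copy $j$, the first three components have means $\X_j$, $\Y_j$ and $\lambda_j$. The last has mean $\Y_j/r+(1-\lambda_j/r)\mathbf q_j=\y_j$, as required.

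(b) Take a point of the enlarged relaxation and write $\X_s=Y^s\mathbf p_s+(r-Y^s)\mathbf q_s$ with $\mathbf p_s\in\Lambda_s$ and $\mathbf q_s\in\Gamma_s$. With all $\mathbf p_s$ and $\mathbf q_s$ fixed, this expresses $\X$ as an affine function of $\Y$ that satisfies \eqref{eq:blocks} on all of $[0,r]^k$. Write the remaining variables as a convex combination of mixed-integer points of the formulation of $r\otimes S$. Extending each of these points by the affine function gives the required convex combination.\qed

\section*{Appendix D. Proof of Theorem \ref{thm2}}

Part (i) follows from Lemma~\ref{lem1} and Theorem~\ref{thm1}.

For (ii), take $(\X,\Y)\in r\otimes\Omega$ and fix the binary vectors of the $r$ summands. The Shapley--Folkman lemma \citep{Starr} states that a point of $\sum_i\conv(V_i)\subseteq\R^d$ is a sum of points of the sets $\conv(V_i)$, all but at most $d$ of which lie in $V_i$. Apply it to the vertex sets of the $r$ fibers. All but at most $d$ summands then lie in $\Omega'=\Omega\cap(\Delta^{-1}\Z^d\times\Z^k)$. If there are such summands, apply Theorem~\ref{thm1} to their sum, with the set $\Omega'$ and $\eps=1/\Delta$. The error lies in $\Delta^{-1}\Z^d$ and has norm less than $1/\Delta$, so it is zero. Thus $r\otimes\Omega=r\otimes_t\Omega$, and Lemma~\ref{lem1} applies.

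For (iii), Theorem~\ref{thm1} with $d=0$ gives $r\otimes S=r\otimes_tS$. Now use Lemmas~\ref{lem1} and~\ref{lem2}.

The last assertion follows from Lemma~\ref{lem3}, since an integral polytope $P\subseteq[0,1]^k$ equals $\conv(S)$.\qed

\section*{Appendix E. Proof of Theorem \ref{thm3}}

We use the triangular structure behind the coin-weighing matrices of \citet{Lind}. Such matrices were used for complexity lower bounds in integer programming by \citet{KPW}, and powers of two were used for support lower bounds by \citet{BJK}.

Identify each integer in $I_n=\{0,\ldots,n-1\}$ with the set of positions of its binary ones, and let $w(a)$ be the size of this set. The family $I_n$ is closed under taking subsets. Position $j$ is present in at least $(n-2^j)/2$ and at most $n/2$ of its members. Summing over $0\le j<\lceil\log n\rceil$ shows that $W(n)=\sum_{a\in I_n}w(a)$ satisfies
\begin{equation}\label{eq:W}
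\frac n2\log n-n\le W(n)\le\frac n2\lceil\log n\rceil.
\end{equation}
For $a\in I_n$, define a linear function on $\R^{I_n}$ by
\[
\ell_a(\mathbf f)=\sum_{u\subseteq a}(-1)^{w(a)-w(u)}f^u.
\]
For $a\ne0$ and an integer $0\le c\le2^{w(a)-1}$, choose a family $E$ of $c$ subsets $u\subseteq a$ with $w(a)-w(u)$ even. Let $\mathbf f_{a,c}\in\{0,1\}^{I_n}$ have entry $1$ at $u$ exactly when $u\cap a\in E$. Then
\begin{equation}\label{eq:tri}
\ell_a(\mathbf f_{a,c})=c,\qquad\ell_a(\mathbf f_{b,c})=0\quad\textrm{if }a\not\subseteq b.
\end{equation}
The first identity is immediate. For the second, toggling a position of $a\setminus b$ pairs off terms with equal values and opposite signs.

We also need the following fact.
\begin{itemize}
\item[$(*)$] A sum of terms from $\{1,2,4,\ldots\}$ that is congruent to $-1$ modulo $2^m$ has at least $m$ terms. If it has exactly $m$, they are $1,2,\ldots,2^{m-1}$.
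\end{itemize}
Indeed, merging two equal terms lowers the number of terms. Repeated merging ends at the binary expansion, which contains these $m$ powers.

\emph{Construction.} Put $n=D-2h-2\ge d+2$ and $m=\lfloor\log(1/\eps)\rfloor$. Divide the $d+k$ coordinates into three blocks: a main block of $n$ coordinates that includes all continuous ones, a counter block indexed by the levels $0,\ldots,h$, and a label block of $h$ coordinates. Let $\Omega$ consist of the origin and the following points:
\begin{itemize}
\item[$\bullet$] for each continuous coordinate $i$ and each $j\in[m]$, a point of level $0$ with main block $2^{-j}\mathbf e_i$;
\item[$\bullet$] for each $a\in I_n\setminus\{0\}$ and each $0\le j<w(a)$, a point of level $w(a)$ with main block $\mathbf f_{a,2^j}$.
\end{itemize}
All levels are at most $\lceil\log n\rceil\le h$. The counter block of each listed point is the unit vector of its level. By \eqref{eq:W}, the number of these points is $p=W(n)+dm\le\Phi+D\le2^h$, so we can give them distinct binary labels. All points of $\Omega$ then have distinct binary parts, and \eqref{eq:omega} holds with $K=\conv(\Omega)$.

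\emph{Uniqueness.} Let $(\X,\Y)$ be the sum of the $p$ nonzero points. It lies in $r\otimes\Omega$ because $r\ge p$. Suppose that $(\X',\Y)\in r\otimes\Omega$ and $\|\X-\X'\|_\infty<\eps\le2^{-m}$. All coordinates are multiples of $2^{-m}$, so $\X'=\X$. We claim that every representation of $(\X,\Y)$ uses each nonzero point exactly once.

The counters fix the total multiplicity of each level. Multiply the equation for continuous coordinate $i$ by $2^m$ and reduce it modulo $2^m$. By $(*)$, the level-$0$ points belonging to $i$ have total multiplicity at least $m$. The total of level $0$ is $dm$, so equality holds for each $i$. By $(*)$ again, each level-$0$ point is used once.

Next let $v\ge1$ and assume the claim for all levels above $v$. For $a$ with $w(a)=v$, let $\mu_j$ be the multiplicity of the point indexed by $(a,j)$. Subtract the two representations and apply $\ell_a$ to the main block. Every $b\ne a$ with $w(b)\le v$ satisfies $a\not\subseteq b$, so \eqref{eq:tri} gives $\sum_j\mu_j2^j=2^v-1$. By $(*)$, $\sum_j\mu_j\ge v$. The counter of level $v$ forces equality for every such $a$, and then all $\mu_j$ equal $1$. The claim follows by descending induction.

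\emph{Counting.} By Lemma~\ref{lem1}, we must have $t\ge p$. Since $D-n=2h+2$,
\[
\frac D2\log D-\frac n2\log n\le\frac{D-n}2\log(\mathrm eD)\le(h+2)^2.
\]
Together with \eqref{eq:W} and $m\ge\log(1/\eps)-1$, this gives $p\ge\Phi-2D-(h+2)^2$.\qed

\section*{Appendix F. Proof of Theorem \ref{thm4}}

\emph{Upper bound.} By Lemmas~\ref{lem2} and~\ref{lem3}(b), it suffices to give an ideal formulation of $r\otimes S$. We use the embedding construction of \citet{Vielma}. Given at most $M$ integral polytopes, append distinct codes from $\{0,1\}^{\lceil\log M\rceil}$ to them and take the convex hull of their union. The result is an integral polytope. Its points with an integral code are exactly the points of the given polytopes with their codes, since the codes are vertices of a cube.

If $r\le k$, apply this construction to the at most $(r+1)^k$ points of $r\otimes S$. It uses $k\log r+O(k)$ integer variables.

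Now let $r>k$. Fix an order on $S$, and for $\boldsymbol\lambda\in\Z_+^S$ put
\[
\sigma(\boldsymbol\lambda)=\sum_{\mathbf v\in S}\lambda^{\mathbf v}(\mathbf v,1)\in\Z_+^{k+1}.
\]
Call $\boldsymbol\lambda$ \emph{reduced} if it is lexicographically smallest among the finitely many vectors with the same image. These vectors correspond to the standard monomials of a toric ideal \citep{Sturm}. The map $\sigma$ is injective on reduced vectors. Moreover, if $\boldsymbol\lambda$ is reduced and $\boldsymbol\mu\in\Z_+^S$ satisfies $\boldsymbol\mu\le\boldsymbol\lambda$, then $\boldsymbol\mu$ is reduced. Otherwise a smaller $\boldsymbol\mu'$ with the same image would give the smaller vector $\boldsymbol\lambda-\boldsymbol\mu+\boldsymbol\mu'$.

Suppose that a reduced vector has $n$ nonzero entries. The $2^n$ binary vectors below it have distinct images in $\{0,\ldots,n\}^{k+1}$. Thus $2^n\le(n+1)^{k+1}$, and $n\le n_0$ for an integer $n_0=O(k\log k)$. Put
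\[
L=2^{\lceil\sqrt{\log k}\rceil},\qquad M=(Ln_0+1)^{k+1},\qquad p=\Bigl\lfloor\frac{\log M}{\log L}\Bigr\rfloor.
\]
For each reduced $\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|_1=r$, consider its entrywise truncation $\boldsymbol\mu=\min\{\boldsymbol\lambda,L\mathbf 1\}$. It is reduced and its image lies in $\{0,\ldots,Ln_0\}^{k+1}$, so at most $M$ truncations occur. Let $\mathbf v_1,\ldots,\mathbf v_f$ index the entries of $\boldsymbol\mu$ that equal $L$. There are at least $L^f$ nonnegative integer vectors below $\boldsymbol\mu$, and they have distinct images in the same box. Hence $f\le p$.

Let $Q_{\boldsymbol\mu}$ be the set of $(\Y,\mathbf z)\in\R^k\times\R_+^p$ with
\[
\Y=\sum_{\mathbf v\in S}\mu^{\mathbf v}\mathbf v+\sum_{j=1}^fz^j\mathbf v_j,\qquad\sum_{j=1}^fz^j=r-\|\boldsymbol\mu\|_1,\qquad z^j=0\textrm{ for }j>f.
\]
This is an integral simplex, possibly a single point. Its points with integral $\mathbf z$ have $\Y\in r\otimes S$. Conversely, every $\Y\in r\otimes S$ has a reduced representation $\boldsymbol\lambda$, and it arises from the corresponding truncation with $z^j=\lambda^{\mathbf v_j}-L$.

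Apply the embedding construction to the polytopes $Q_{\boldsymbol\mu}$, and declare $\mathbf z$ and the code integer. This gives an ideal formulation of $r\otimes S$ with
\[
\lceil\log M\rceil+p=k\log k+O\bigl(k\sqrt{\log k}\bigr)
\]
integer variables.

\emph{Lower bound.} We use the midpoint lemma of \citet{LVZ}: if a set contains $M$ points and the midpoint of any two of them lies outside the set, then its rank is at least $\log M$. Indeed, with fewer integer variables, two of the points would have lifts whose integer parts agree modulo $2$. We obtain such points by combining \eqref{eq:tri} with the sphere construction of \citet{Behrend}.

Put $n=\lfloor\bar r/\log\bar r\rfloor$ and $g=\lfloor k/n\rfloor-1\ge3$. For $a\in I_n\setminus\{0\}$, let $H=2^{w(a)-1}$. The squared norm takes at most $gH^2$ values on $\{0,\ldots,H-1\}^g$. So this grid has a subset $C_a$ of vectors of equal norm with $|C_a|\ge H^{g-2}/g$. Let $S$ consist of the origin and the vectors
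\[
\mathbf v_{a,\mathbf c}=(\mathbf f_{a,c^1},\ldots,\mathbf f_{a,c^g},\mathbf e_a)\in\{0,1\}^{(g+1)n},\qquad a\in I_n\setminus\{0\},~\mathbf c\in C_a,
\]
padded with zeros to length $k$. Each choice $\gamma=(\mathbf c_a)\in\prod_aC_a$ gives a point $\Y(\gamma)=\sum_a\mathbf v_{a,\mathbf c_a}$, which lies in $r\otimes S$ because $n\le r$.

Suppose that the midpoint of $\Y(\gamma)$ and $\Y(\gamma')$ lies in $r\otimes S$. The block of unit vectors shows that it equals $\Y(\gamma'')$ for some choice $\gamma''$. We prove $\mathbf c_a=\mathbf c_a'=\mathbf c_a''$ by descending induction on $a$. Apply $\ell_a$ to each of the first $g$ blocks of the equation $\Y(\gamma)+\Y(\gamma')=2\Y(\gamma'')$. The terms with $b>a$ cancel by induction. Those with $b<a$ vanish by \eqref{eq:tri}. This leaves $\mathbf c_a+\mathbf c_a'=2\mathbf c_a''$. The three vectors have equal Euclidean norm, so they coincide. Hence $\gamma=\gamma'$.

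The midpoint lemma and \eqref{eq:W} now show that the rank of $r\otimes S$ is at least
\[
\sum_a\log|C_a|\ge(g-2)\Bigl(\frac n2\log n-2n\Bigr)-n\log g\ge\frac k2\log n-5k.
\]
The last step uses $(g-2)n\ge k-4n$, $gn\le k$ and $n\log n\le k$. Also $\log n\ge\log\bar r-\log\log\bar r-1$. Finally, for any separable $\Omega$ built on $S$, a formulation of $r\otimes\Omega$ is also a formulation of its projection $r\otimes S$.\qed

\section*{Appendix G. Proof of Theorem \ref{thm5}}

The inequalities in \eqref{eq:hard} imply that all variables lie in $[0,1]$. For binary $\y$ they force $x^s=y^sx^0$, and the equation becomes $x^0=1/\nu$ with $\nu=2^k+\sum_s2^{s-1}y^s$. Hence $\Omega$ has exactly one point $\boldsymbol\omega_\nu$ for each integer $2^k\le\nu<2^{k+1}$. This point has $y^1=1$ if and only if $\nu$ is odd. The primes in this range are odd, so $N\le2^{k-1}$. The prime number theorem gives $N=\Theta(2^k/k)$.

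For each set $U$ of at most $r$ of these primes, put
\[
\mathbf w_U=\sum_{p\in U}\boldsymbol\omega_p+(r-|U|)\boldsymbol\omega_{2^k}\in r\otimes\Omega.
\]
Suppose that $U\ne U'$ and $\frac12(\mathbf w_U+\mathbf w_{U'})=\sum_\nu\lambda_\nu\boldsymbol\omega_\nu$ with nonnegative integers $\lambda_\nu$. Choose a prime $p$ that lies in exactly one of $U$ and $U'$. Comparing the coordinates $x^0$ shows that $(2\lambda_p-1)/p$ is an integer combination of the fractions $1/\nu$ with $\nu\ne p$. None of these $\nu$ is divisible by $p$, because $2p>2^{k+1}$. Therefore $p$ divides $2\lambda_p-1$, which gives
\[
\lambda_p\ge\frac{p+1}2>2^{k-1}\ge N.
\]
Comparing the coordinates $y^1$, however, gives $\lambda_p\le\frac12(|U|+|U'|)\le N$. This is a contradiction.

The points $\mathbf w_U$ are thus distinct and their pairwise midpoints lie outside $r\otimes\Omega$. The midpoint lemma stated in Appendix F gives the bound. For $r\ge N$ it equals $N$. For $r=2^{o(k)}$ it is at least $r\log(N/r)=(1-o(1))rk$.\qed

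\end{document}
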